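# Generic Convergence and Finite Length of Gradient Projection on Arbitrary Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gafni and Bertsekas proved that the gradient projection method with an Armijo search along the projection arc has only stationary limit points, for any $C^1$ cost $f$ and any closed convex set $X$ in a Hilbert space. We keep $X$ arbitrary and study convergence of the whole sequence. We assume that on bounded sets $f$ is strongly convex up to an error of order $1+\nu$ confined to $n$ directions, where $0<\nu\le1$. In $\mathbb R^n$ a locally $\nu$-Hölder gradient suffices.

The linear perturbations in these directions for which some sequence of iterates neither converges in norm nor tends to infinity have Hausdorff dimension at most $2(n-1)/(1+\nu)$. With finite length in place of convergence, the bound is $(2n-1-\nu)/(2\nu)$. For $n\ge2$ and $\nu<1$ both bounds, truncated at $n$, are attained under our assumption. Iterates that do not tend to infinity also converge for almost every separable quadratic perturbation if $\nu>(n-2)/(n+1)$, and for almost every linear perturbation of any $C^1$ cost in the plane.

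## 1. Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$, let $P$ be the projection on $X$, and let $f:H\to\mathbb R$ be continuously Fréchet differentiable. The gradient projection method for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X \tag{1}$$

is the iteration

$$x_{k+1}=P[x_k-\alpha_k\nabla f(x_k)],\qquad x_0\in X. \tag{2}$$

Following Bertsekas [2], we take for $\alpha_k$ the largest of the numbers $s,\beta s,\beta^2s,\dots$ for which

$$f(x_k)-f(x_{k+1})\ge\sigma\langle\nabla f(x_k),x_k-x_{k+1}\rangle. \tag{3}$$

A *run* for $f$ is a sequence obtained in this way, with any $x_0\in X$, $s>0$ and $\beta,\sigma\in(0,1)$. A run *escapes* if $\|x_k\|\to\infty$, and its *length* is $\sum_k\|x_{k+1}-x_k\|$. Convergence and limit points refer to the norm. A point $x\in X$ is *stationary* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in X$.

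Gafni and Bertsekas [1] showed, with no further hypothesis, that the stepsize is well defined and that every limit point of a run is stationary. In finite dimensions, results of this type have since been obtained for more general stepsizes [3], for nonconvex sets [4], [5], and for certain nonsmooth costs [6]. They do not give convergence of the whole sequence, which can fail for descent methods even with $C^\infty$ costs [7]. In infinite dimensions there is the further question of whether a bounded run has any limit point. Convergence is known under convexity [8], an error bound [9], or a Kurdyka–Łojasiewicz inequality together with a locally Lipschitz gradient [10], [11]. The last two approaches place requirements on $X$ as well as on $f$.

Another approach is to consider the family

$$f_c(x)=f(x)-\langle c,x\rangle$$

and ask what happens for most $c$. For semialgebraic data there are generically finitely many stationary points [12], and this yields convergence of iterates [13]. Drusvyatskiy and Lewis [14] obtain generic nondegeneracy without algebraic structure, for functions that become convex when a quadratic is added. We work below that level of regularity, where $f_c$ can have a continuum of stationary points for every $c$, and we impose nothing more on $X$. Write $X_R=\{x\in X:\|x\|\le R\}$.

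**Assumption A:** There are $\nu\in(0,1]$ and a subspace $V\subset H$ of finite dimension $n\ge1$, with orthogonal projector $\Pi$, such that for each $R$ there exist $L,\mu>0$ with

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu\|(I-\Pi)(y-x)\|^2-L\|\Pi(y-x)\|^{1+\nu},\quad\forall\,x,y\in X_R. \tag{4}$$

If $H=V=\mathbb R^n$, the term in $\mu$ vanishes. The assumption then holds whenever $\nabla f$ is locally $\nu$-Hölder, and it survives the addition of any convex $C^1$ function.

In infinite dimensions it holds with $\nu=1$ for $f(x)=g_1(x)+g_2(Bx)$, where $g_1$ is $C^1$ and strongly convex, $B$ is a compact operator into a Hilbert space, and $\nabla g_2$ is Lipschitz. To see this, choose $V$ so that $\|B(I-\Pi)\|$ is small. Costs of this form are common in optimal control.

We identify $V$ with $\mathbb R^n$ through an orthonormal basis, write $\dim$ for Hausdorff dimension, and define

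$$E_1=\{c\in V:\text{some nonescaping run for } f_c\text{ does not converge}\},$$

$$E_2=\{c\in V:\text{some nonescaping run for } f_c\text{ has infinite length}\}.$$

For $c\in V\setminus E_1$, every run for $f_c$ either escapes or converges to a stationary point, whatever the starting point and the parameters.

**Proposition 1:** Under Assumption A:

(a) $\dim E_1\le\dfrac{2(n-1)}{1+\nu}$. In particular, $E_1$ is Lebesgue null if $\nu>\dfrac{n-2}{n}$.

(b) $\dim E_2\le\dfrac{2n-1-\nu}{2\nu}$. In particular, $E_2$ is Lebesgue null if $\nu>\dfrac{2n-1}{2n+1}$.

One more parameter per coordinate lowers the exponent needed for convergence.

**Proposition 2:** Let Assumption A hold with $\nu>(n-2)/(n+1)$. For almost every $(c,\gamma)\in\mathbb R^{2n}$, every nonescaping run for

$$g(x)=f(x)-\sum_{i=1}^n(c_iu_i+\gamma_iu_i^2),\qquad u=\Pi x, \tag{5}$$

converges to a stationary point of $g$.

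In the plane the hypotheses of [1] are enough.

**Proposition 3:** If $H=V=\mathbb R^2$, then $E_1$ is Lebesgue null for every $C^1$ function $f$ and every nonempty closed convex $X$.

Neither bound of Proposition 1 can be lowered.

**Proposition 4:** Let $0<\nu<1$.

(a) For $n\ge2$ and $X=H=V=\mathbb R^n$, there is an $f$ with locally $\nu$-Hölder gradient and $\dim E_1=\min\{n,2(n-1)/(1+\nu)\}$. If $\nu<(n-2)/n$, one can have $E_1=V$.

(b) For $n\ge1$ and $X=H=\mathbb R^{n+1}$, there is a $C^1$ function $f$ satisfying Assumption A with these $n$ and $\nu$, for which $\dim E_2=\min\{n,(2n-1-\nu)/(2\nu)\}$. If $\nu<(2n-1)/(2n+1)$, one can have $E_2=V$.

Apart from Proposition 3, we do not decide whether the exceptional sets are null at the borderline exponents. We make no optimality claim for Proposition 2, or for Proposition 1(b) in the special case $V=H$.

The proofs borrow several ideas. Counting nearly critical values goes back to Yomdin [16]. The count of pairs in Proposition 1(a) follows the method of Kaufman [17] and Córdoba [18], and Proposition 2 uses the restricted projection theorem of [21], [22]. The examples adapt Whitney's device [19] of prescribing values and derivatives on a Cantor set. Related rigidity properties of planar $C^1$ gradients were found by Korobkov [20].

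Propositions 1 and 2 rest on a covering lemma. It is a version at scale $d$ of Minty's parametrization [15], which is also used in [14].

**Lemma 5:** Fix $R,\Lambda>0$. For $0<d\le1$, let $G(d)$ be the set of pairs $(x,c)\in X_R\times V$ with $\|c\|\le R$ and

$$f_c(y)\ge f_c(x)-\Lambda\big(\|\Pi(y-x)\|^{1+\nu}+d^{1+\nu}\big),\qquad\forall\,y\in X_R. \tag{6}$$

Then $G(d)$ can be partitioned into at most $Cd^{-n}$ *cells* such that any two pairs $(x,c)$, $(x',c')$ in one cell satisfy

$$\|\Pi(x-x')\|\le Cd,\qquad\|c-c'\|\le Cd^\nu,\qquad|f_c(x)-f_c(x')|\le Cd^{1+\nu}. \tag{7}$$

The constant $C$ depends only on $n$, $R$ and $\Lambda$.

**Proof:** The points $z=\Pi x+d^{1-\nu}c/(8\Lambda)$ lie in a fixed ball of $V$. Partition this ball into at most $Cd^{-n}$ sets of diameter at most $d$, and let the cells be their preimages.

Take two pairs in one cell and put $t=\|\Pi(x-x')\|$. Adding their inequalities (6), with $y=x'$ and $y=x$ respectively, gives

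$$\langle c-c',\Pi(x-x')\rangle\ge-2\Lambda(t^{1+\nu}+d^{1+\nu}).$$

If $t\ge d$, it follows that

$$dt\ge\langle z-z',\Pi(x-x')\rangle\ge t^2-\tfrac12d^{1-\nu}t^{1+\nu}\ge\tfrac12t^2.$$

So $t\le2d$ in all cases, and the definition of $z$ gives $\|c-c'\|\le24\Lambda d^\nu$.

By (6), both $f_c(x')-f_c(x)$ and $f_{c'}(x)-f_{c'}(x')$ are at least $-5\Lambda d^{1+\nu}$. Their sum is $\langle c-c',\Pi(x-x')\rangle\le48\Lambda d^{1+\nu}$. This proves the last inequality in (7). Q.E.D.

## 2. Proofs of Propositions 1, 2 and 3

The letter $C$ denotes constants that are independent of the scale and of the iteration index. For a run for a $C^1$ function $g$, put

$$\ell_k=\|x_{k+1}-x_k\|,\qquad r_k=\ell_k/\alpha_k,\qquad\delta_k=g(x_k)-g(x_{k+1}).$$

The variational inequality for the projection reads

$$\alpha_k\langle\nabla g(x_k),x_{k+1}-y\rangle\le\langle x_k-x_{k+1},x_k-y\rangle-\ell_k^2,\qquad\forall\,y\in X.$$

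Combining it with (3), first for $y=x_k$ and then for general $y$, we get

$$\sigma r_k\ell_k\le\delta_k,\qquad\sigma\ell_k^2\le s\delta_k, \tag{8}$$

$$\langle\nabla g(x_k),x_k-y\rangle\le\delta_k/\sigma+r_k\|x_k-y\|,\qquad\forall\,y\in X. \tag{9}$$

**Lemma 6:** Let $g$ be $C^1$, and suppose that $g$ satisfies Assumption A or that $H=V=\mathbb R^n$. Consider a run for $g$ that neither escapes nor converges. It has a limit point. Moreover, every neighborhood of any limit point contains a compact connected set $K$ of limit points such that $\Pi K$ has more than one element. The points of $K$ are stationary, and $g$ is constant on $K$.

**Proof:** Under either hypothesis $g$ is bounded below on bounded subsets of $X$. Hence $g(x_k)$ decreases to a finite limit $h$, and $\ell_k\to0$ by (8). Since the run does not converge, $\sum\ell_k=\infty$ and $e_k:=g(x_k)-h>0$ for all $k$.

We first show that every bounded subsequence has a convergent subsequence. Only the case of Assumption A needs proof. Let $k'$ be the first index $\ge k$ with $r_{k'}\le\sqrt{e_k}$. It exists, since otherwise (8) would give $\sum_{j\ge k}\ell_j\le\sqrt{e_k}/\sigma$. The same estimate shows that $\|x_{k'}-x_k\|\le\sqrt{e_k}/\sigma$.

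It therefore suffices to treat a subsequence in some $X_R$ along which $r_k\to0$. We may also assume that $\Pi x_k$ converges along it. For two of its indices $j,k$, relations (4) and (9) give

$$\mu\|(I-\Pi)(x_j-x_k)\|^2\le e_j+\delta_k/\sigma+2Rr_k+L\|\Pi(x_j-x_k)\|^{1+\nu}.$$

So the subsequence is Cauchy. In particular a limit point exists.

Let $\bar x$ be any limit point, and let $0<\eta<\limsup\|x_k-\bar x\|$. Starting from iterates that tend to $\bar x$, follow the polygon through successive iterates until it first reaches distance $\eta$ from $\bar x$. These arcs lie in the closed convex hull of a bounded set of iterates, which is compact by the first part of the proof. A subsequence of the arcs therefore converges in the Hausdorff metric to a compact connected set $K$ in the closed $\eta$-ball about $\bar x$.

Since $\ell_k\to0$, the set $K$ consists of limit points. They are stationary by [1], and $g=h$ on $K$. Finally, $K$ contains $\bar x$ and a point $\tilde x$ at distance $\eta$ from it. The equality $\Pi\tilde x=\Pi\bar x$ is impossible if $V=H$. Under Assumption A it would give $g(\tilde x)\ge g(\bar x)+\mu\eta^2$, which is also impossible. Q.E.D.

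By (4), if $x\in X_R$ is stationary for $f_c$, with $c\in V$ and $\|c\|\le R$, then $(x,c)\in G(d)$ for every $d$, with $\Lambda=L$.

**Proof of Proposition 1(a):** Fix an integer $R$, an index $i$, and a nondegenerate compact interval $J$ with rational endpoints. Let $S$ be the set of $c\in V$ with $\|c\|\le R$ for which there is a number $h$ with the following property: for each $a\in J$, some $x\in X_R$ is stationary for $f_c$ and satisfies

$$(\Pi x)_i=a,\qquad f_c(x)=h. \tag{10}$$

By Lemma 6, these countably many sets $S$ cover $E_1$. It suffices to bound $\dim S$. Take $i=1$ and write $c=(p,q)\in\mathbb R\times\mathbb R^{n-1}$.

Let $0<\rho<1/2$ and $d=\rho^{1/(1+\nu)}$. Let $(p_j,q_j)$, $1\le j\le M$, be points of $S$ at mutual distance at least $\rho$, with associated numbers $h_j$.

To each cell of $G(d)$ attach an interval of length $Cd$ that contains $(\Pi x)_1$ for all its pairs. These intervals have total length at most $Cd^{1-n}$. Hence there is a measurable $J'\subset J$, of at least half the measure of $J$, each point of which lies in at most $Cd^{1-n}$ of them. Using (7), split each cell into at most $C(d^\nu/\rho)^{n-1}=Cd^{1-n}$ parts, on each of which $q$ varies by at most $\rho$.

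Fix $a\in J'$, and choose for each of the $M$ points an $x$ as in (10). The resulting pairs lie in at most $Cd^{2-2n}$ parts. If the pairs with indices $j$ and $l$ lie in the same part, then

$$\|q_j-q_l\|\le\rho,\qquad|h_j-h_l+(p_j-p_l)a|\le C\rho. \tag{11}$$

The second inequality follows from the first, from (7), and from the identity

$$f_c(x)-f_{c'}(x')+\langle c-c',\Pi x'\rangle=f_c(x)-f_c(x').$$

By the Cauchy–Schwarz inequality, at least $M^2d^{2n-2}/C$ ordered pairs $(j,l)$, including those with $j=l$, satisfy (11).

Now fix $j$ and an integer $b$ with $0\le b\le2R/\rho$. By separation, at most $C$ indices $l$ satisfy both $\|q_j-q_l\|\le\rho$ and $b\rho\le|p_j-p_l|<(b+1)\rho$. For each of them, (11) holds on a set of $a\in J$ of measure at most $C/(1+b)$. Integrating over $J'$ the number of pairs that satisfy (11), we obtain

$$M^2d^{2n-2}\le CM\log(1/\rho).$$

Thus $M\le C\rho^{-2(n-1)/(1+\nu)}\log(1/\rho)$. The upper box dimension of $S$, and hence $\dim S$, is at most $2(n-1)/(1+\nu)$. Q.E.D.

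**Proof of Proposition 1(b):** Fix $\kappa\in(0,1/2)$, and put $\rho_j=2^{-j}$ and $d_j=\rho_j^{1/(1+\nu)}$ for $j\ge0$. For positive integers $R,\Lambda$, let $N_j(c)$ be the number of cells of $G(d_j)$ that contain a pair with second entry $c$. Let

$$B_j=\{c\in V:N_j(c)>\rho_j^{-\kappa}\}.$$

By (7), a cell is counted for at most $C$ points of any $d_j^\nu$-separated set. Therefore $B_j$ can be covered by $Cd_j^{-n}\rho_j^\kappa$ balls of radius $d_j^\nu$, and

$$\dim\big(\limsup_jB_j\big)\le\frac{n-\kappa(1+\nu)}{\nu}. \tag{12}$$

Let $B$ be the union of these upper limits over $R$ and $\Lambda$. We show that $E_2\subset E_1\cup B$. Since the bound in (a) does not exceed the bound in (b), the result then follows by letting $\kappa\uparrow1/2$ in (12).

Let $c\in V\setminus(E_1\cup B)$, and consider a nonescaping run for $f_c$. It converges, so it lies in $X_R$ for some integer $R\ge\|c\|$. Put $w_k=r_k^2+\delta_k$. By (8),

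$$\ell_k\sqrt{w_k}\le C\delta_k. \tag{13}$$

The steps with $w_k>1$ thus have finite total length, and those with $w_k=0$ have length zero. The remaining indices fall into the sets $I_j=\{k:\rho_j/2<w_k\le\rho_j\}$.

For $y\in X_R$, put $t=\|\Pi(y-x_k)\|$ and $t'=\|(I-\Pi)(y-x_k)\|$. From (4) and (9),

$$\begin{aligned}f_c(y)-f_c(x_k)&\ge-\delta_k/\sigma-r_k(t+t')+\mu t'^2-Lt^{1+\nu}\\&\ge-\delta_k/\sigma-\Big(1+\frac1{4\mu}\Big)r_k^2-\big(L+(2R)^{1-\nu}\big)t^{1+\nu}.\end{aligned}$$

Hence there is one integer $\Lambda$ such that $(x_k,c)\in G(d_j)$ for all $j$ and all $k\in I_j$.

By (7), the values $f_c(x_k)$, $k\in I_j$, lie in $N_j(c)$ intervals of length $C\rho_j$. The intervals $[f_c(x_{k+1}),f_c(x_k)]$, $k\in I_j$, have disjoint interiors and lengths $\delta_k\le\rho_j$. Therefore $\sum_{k\in I_j}\delta_k\le CN_j(c)\rho_j$, and (13) gives

$$\sum_{k\in I_j}\ell_k\le CN_j(c)\rho_j^{1/2}.$$

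The right side is finite for each $j$, and it is at most $C\rho_j^{1/2-\kappa}$ for large $j$ because $c\notin B$. Summing over $j$ shows that the length is finite. Q.E.D.

**Proof of Proposition 2:** We use the following theorem [21], [22]. Let $\xi$ be a smooth curve on the unit sphere of $\mathbb R^3$ with $\det(\xi,\xi',\xi'')\ne0$ everywhere, and let $A\subset\mathbb R^3$ be a Borel set. Then the orthogonal projection of $A$ on $\xi(a)^\perp$ has dimension $\min\{2,\dim A\}$ for almost every $a$.

Identify a polynomial $\phi(t)=h+c_1t+\gamma_1t^2$ with $(h,c_1,\gamma_1)\in\mathbb R^3$. The map $\pi_a\phi=(\phi(a),\phi'(a))$ has kernel spanned by $(a^2,-2a,1)$, and this curve satisfies the determinant condition after normalization. Hence

$$\dim\pi_aA=\min\{2,\dim A\}\quad\text{for almost every }a. \tag{14}$$

The function $g$ in (5) satisfies Assumption A. A point $x$ is stationary for $g$ exactly when it is stationary for $f_b$, where $b_i=c_i+2\gamma_iu_i$.

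Fix $R$ and $J$ as in the proof of Proposition 1(a). Let $Z$ be the closure of the set of triples $(\Pi x,b,f(x))$, where $b\in V$, $\|b\|\le R$, and $x\in X_R$ is stationary for $f_b$. By Lemma 5, $Z$ is a union of at most $Cd^{-n}$ compact pieces, in each of which any two triples $(u,b,v)$, $(u',b',v')$ satisfy

$$\|u-u'\|\le Cd,\qquad\|b-b'\|\le Cd^\nu,\qquad|v-v'-\langle b,u-u'\rangle|\le Cd^{1+\nu}. \tag{15}$$

Write $\theta=(c_i,\gamma_i)_{i\ge2}$ and $\psi_\theta(u)=\sum_{i\ge2}(c_iu_i+\gamma_iu_i^2)$. For $\|\theta\|\le R$ and $a\in J$, let

$$Y(\theta,a)=\{(v-\psi_\theta(u),\,b_1):(u,b,v)\in Z,\ u_1=a,\ b_i=c_i+2\gamma_iu_i\text{ for }i\ge2\}.$$

The set

$$W=\{(\theta,\phi):\|\theta\|\le R,\ \|\phi\|\le R,\ \pi_a\phi\in Y(\theta,a)\text{ for all }a\in J\}$$

is compact. Suppose that $g$ has a run that neither escapes nor converges, and let $h$ be the value of $g$ on the set $K$ of Lemma 6. After a permutation of the coordinates, $(\theta,\phi)\in W$ for some $R$ and $J$. So it suffices to show that the projection of $W$ which omits $h$ is null in $\mathbb R^{2n}$.

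If two triples of one piece contribute to $Y(\theta,a)$, then $u_1=u_1'$, and so

$$\psi_\theta(u)-\psi_\theta(u')=\langle b,u-u'\rangle+O(d^2).$$

By (15), the contribution of the piece lies in a rectangle with sides $Cd^{1+\nu}$ and $Cd^\nu$. It is therefore covered by $C/d$ squares of side $d^{1+\nu}$.

A given piece contributes only for $(\theta,a)$ in a closed set of measure at most $Cd^{1+\nu(n-1)}$. Indeed, $a$ is confined to an interval of length $Cd$, and each $c_i$, given $\gamma_i$, to an interval of length $Cd^\nu$. The number of contributing pieces thus has integral at most $Cd^{-(n-1)(1-\nu)}$. Markov's inequality and the Borel–Cantelli lemma along $d=2^{-j}$ give, for almost every $(\theta,a)$,

$$\dim Y(\theta,a)\le\frac{1+(n-1)(1-\nu)}{1+\nu}<2.$$

The last inequality is the hypothesis on $\nu$.

By (14), the section $\{\phi:(\theta,\phi)\in W\}$ has dimension less than $2$ for almost every $\theta$. Its projection on the $(c_1,\gamma_1)$-plane is then null, and Fubini's theorem shows that the projection of $W$ is null. The limits of convergent runs are stationary by [1]. Q.E.D.

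**Proof of Proposition 3:** Let $c\in E_1$, and take a nonescaping run for $f_c$ that does not converge.

*Case 1: All its limit points lie on the boundary of $X$.*

The boundary has at most two components, each homeomorphic to a point, an interval or a circle. The set $K$ of Lemma 6 therefore contains two distinct points $x,x'$ of a fixed countable dense subset of the boundary. Then $\langle c,x-x'\rangle=f(x)-f(x')$, which confines $c$ to countably many lines.

*Case 2: Some limit point is interior to $X$.*

We can take $K$ in the interior, so that $\nabla f=c$ on $K$. After exchanging the coordinates if necessary, $K$ meets two vertical lines with rational abscissas $a_0<a_1$. By the cut-wire theorem, $K$ has a compact connected subset $K_c$ that lies in a rectangle $[a_0,a_1]\times[-R,R]$, with $R$ an integer, and meets both vertical sides. There are countably many such rectangles. Fix one, let $S$ be the set of corresponding $c$, and let $\omega$ be the modulus of continuity of $\nabla f$ on it.

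Choose $A_c\in K_c$ on the left side and $B_c\in K_c$ on the right side, and let $\tau(c)\in[-2R,2R]$ be the sum of their ordinates. For $c\ne c'$ the sets $K_c$ and $K_{c'}$ are disjoint. By a standard consequence of the Jordan curve theorem, $A_c,A_{c'}$ are then in the same vertical order as $B_c,B_{c'}$. So $|\tau(c)-\tau(c')|\le d$ implies $\|A_c-A_{c'}\|\le d$ and $\|B_c-B_{c'}\|\le d$.

The function $f_{c'}$ has equal values and zero gradient at $A_{c'}$ and $B_{c'}$, and likewise $f_c$ at $A_c$ and $B_c$. Hence, when $|\tau(c)-\tau(c')|\le d$,

$$\|c-c'\|\le\omega(d),\qquad|\langle c-c',B_c-A_c\rangle|=|f_{c'}(B_c)-f_{c'}(A_c)|\le2d\,\omega(d).$$

Since $\|B_c-A_c\|\ge a_1-a_0$, the points of $S$ for which $\tau$ lies in a given interval of length $d$ are contained in a rectangle of area $Cd\,\omega(d)^2$. The outer measure of $S$ is thus at most $C\omega(d)^2$, which tends to zero with $d$. Q.E.D.

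## 3. Proof of Proposition 4

Both examples are built on $X=H=\mathbb R\times\mathbb R^m$, with points $(t,y)$. We take $s=1$ and produce sequences satisfying

$$x_{k+1}=x_k-\nabla f_c(x_k),\qquad f_c(x_k)-f_c(x_{k+1})\ge\|x_{k+1}-x_k\|^2. \tag{16}$$

Such a sequence is a run for all $\beta$ and $\sigma$.

**The common construction.** Let $0<\lambda<1/8$, $d_j=\lambda^j$ and $\rho_j=d_j^{1+\nu}$. Let $M_1,M_2,T$ be positive integers with

$$(T+1)M_1M_2^m\le(48\sqrt m\,\lambda)^{-m},\qquad T\lambda^{1+\nu}\le1/4. \tag{17}$$

We use two kinds of digits:

$$w=(p,q)\in\{0,\dots,M_1-1\}\times\{0,\dots,M_2-1\}^m,\qquad\tau\in\{0,\dots,T\}.$$

Put $N=\lceil(T+1)^{1/m}\rceil$ and $N'=\lceil M_1^{1/m}M_2\rceil$. Choose distinct points $\zeta_\tau\in6\lambda\{0,\dots,N-1\}^m$ and distinct points $\xi_w\in6\lambda N\{0,\dots,N'-1\}^m$. The sums $\xi_w+\zeta_\tau$ are at mutual distance at least $6\lambda$, and by (17) they have norm at most $1/2$.

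A word $(w_i,\tau_i)_{1\le i\le j}$ determines a closed ball $Q$ of *level* $j$, with radius $d_j$ and center

$$y_Q=\sum_{i=1}^jd_{i-1}(\xi_{w_i}+\zeta_{\tau_i}).$$

The concentric balls $2Q$ of one level are disjoint, and each lies in the interior of its parent ball (the unit ball if $j=1$). Infinite digit sequences $\mathbf w,\boldsymbol\tau$ determine a point $y(\mathbf w,\boldsymbol\tau)$, which is interior to the corresponding ball $Q_j$ of each level. The difference $y(\mathbf w,\boldsymbol\tau)-y(\mathbf w,\boldsymbol\tau')$ does not depend on $\mathbf w$.

Let $\chi$ be smooth, equal to $1$ on the unit ball of $\mathbb R^m$ and supported in the ball of radius $2$. Put $\chi_Q(y)=\chi((y-y_Q)/d_j)$. For a large constant $K$, define

$$F(t,y)=\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\chi_Q(y)\big[\rho_jp_jt+d_j^\nu\langle q_j,y-y_Q\rangle+K\rho_j\tau_j\big],$$

where $p_j,q_j,\tau_j$ are the last digits of $Q$. For bounded $t$, the part $F_j$ of level $j$ satisfies

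$$|F_j|\le C\rho_j,\qquad\|\nabla F_j\|\le Cd_j^\nu,\qquad\operatorname{Lip}(\nabla F_j)\le Cd_j^{\nu-1}. \tag{18}$$

Any series with these bounds has a locally $\nu$-Hölder gradient, because for $0<\nu<1$

$$\sum_j\min\{d_j^\nu,\,d_j^{\nu-1}r\}\le Cr^\nu,\qquad\forall\,r>0. \tag{19}$$

On the line $y=y(\mathbf w,\boldsymbol\tau)$, the gradient of $F$ equals

$$c(\mathbf w)=\Big(\sum_j\rho_jp_j,\ \sum_jd_j^\nu q_j\Big).$$

On the same line, $F-\langle c(\mathbf w),\cdot\rangle$ has the constant value

$$h(\mathbf w,\boldsymbol\tau)=\sum_j\big(K\rho_j\tau_j-d_j^\nu\langle q_j,y_{Q_j}\rangle\big).$$

Suppose that $\boldsymbol\tau$ and $\boldsymbol\tau'$ first differ at position $i$, with $\tau_i>\tau_i'$. The corresponding centers agree before level $i$ and are within $2d_{i-1}$ of each other from then on. With (17) this gives

$$h(\mathbf w,\boldsymbol\tau)-h(\mathbf w,\boldsymbol\tau')\ge(K/2-C)\rho_i,\qquad\|y(\mathbf w,\boldsymbol\tau)-y(\mathbf w,\boldsymbol\tau')\|\le Cd_i. \tag{20}$$

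Here, and in the verifications of (16) below, the constants may depend on $\lambda,M_1,M_2,T$, but not on $K$ or on the digit sequences.

The vectors $c(\mathbf w)$ fill the set

$$\Gamma(M_1,\lambda^{1+\nu})\times\Gamma(M_2,\lambda^\nu)^m,\quad\text{where }\ \Gamma(M,r)=\Big\{\sum_{j\ge1}b_jr^j:b_j\in\{0,\dots,M-1\}\Big\}. \tag{21}$$

If $Mr\ge1$, then $\Gamma(M,r)$ is a nondegenerate interval. Otherwise it has dimension $\log M/\log(1/r)$. The dimension of a product is at least the sum of the dimensions of its factors.

Finally, fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

**Runs that do not converge.** Take $m=n-1$, $T=1$ and $M_2=\lceil\lambda^{-\nu}\rceil$, with $\lambda$ small. Let $M_1$ be the largest integer allowed by (17), so that $M_1$ is of order $\lambda^{-m(1-\nu)}$. As $\lambda\to0$, the sum of the dimensions of the factors in (21) tends to

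$$m+\min\Big\{1,\frac{m(1-\nu)}{1+\nu}\Big\}=\min\Big\{n,\frac{2(n-1)}{1+\nu}\Big\}.$$

If $\nu<(n-2)/n$, the set (21) is a box with nonempty interior for small $\lambda$.

We prescribe the sequence in stages $j=1,2,\dots$, starting from $t=-1$. Let $\boldsymbol\tau^j$ have a $1$ in position $j$ and zeros elsewhere. During stage $j$ we have $y=y(\mathbf w,\boldsymbol\tau^j)$. The variable $u=(-1)^{j-1}t$ starts in $[-2,-1]$ and moves according to

$$u\mapsto u+d_j^2+(u-1)_+. \tag{22}$$

Let $u_j$ be its first value that is at least $1+d_j$. Then $u_j\le1+3d_j$, and $u_j$ exceeds its predecessor by at least $(u_j-1)/2\ge d_j/2$. The last step of the stage applies (22) to $u_j$ and also subtracts from $y$ the vector

$$v_j=y(\mathbf w,\boldsymbol\tau^j)-y(\mathbf w,\boldsymbol\tau^{j+1}),$$

which is independent of $\mathbf w$. This step ends with $1\le u\le1+7d_j\le2$, as the next stage requires. The resulting sequence is bounded and does not converge.

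Let $\varphi$ have compact support and a Lipschitz derivative, with $\varphi(z)=z_+^2/2$ for $z\le7$. Put

$$\psi_j(u)=-d_j^2\big[u+\varphi((u-1)/d_j)\big].$$

For $u\le1+7d_j$ the function $\psi_j$ is concave, and (22) is the map $u\mapsto u-\psi_j'(u)$. Define $f=F+U$, where

$$U(t,y)=\sum_j\sum_Q\chi_Q(y)\Big[\psi_j(u)+\eta\Big(\frac{u-u_j}{d_j}\Big)\big(\langle v_j,y-y_Q\rangle-d_j\|v_j\|\big)\Big].$$

In the $j$th term, $u=(-1)^{j-1}t$ and $Q$ ranges over the balls of level $j$ with $\tau$-digits $0,\dots,0,1$. The terms satisfy (18), so $\nabla f$ is locally $\nu$-Hölder.

Let $c=c(\mathbf w)$. Near the line of stage $j$ only one summand of $U$ is present, and its factor $\chi_Q$ equals $1$. The factor $\eta$ vanishes near each point of the stage before $u_j$, and equals $1$ near $u_j$. This proves the first relation in (16).

For every step of the stage but the last, the second relation follows from the concavity of $\psi_j$, because the term containing $\eta$ is zero at the start of the step and nonpositive at its end. In the last step, the squared length and the values of $U$ at both ends are $O(d_j^2)$. By (20), a sufficiently large $K$ gives (16) for all $j$ and $\mathbf w$. Thus $E_1$ contains the set (21).

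**Runs of infinite length.** Take $m=n$, $V=\{0\}\times\mathbb R^n$, $M_1=1$ and $T=\lceil\lambda^{-(1+\nu)/2}\rceil+1$, with $\lambda$ small. Then $F$ does not depend on $t$, and $c(\mathbf w)\in V$. Let $M_2$ be the largest integer allowed by (17), so that $M_2^n$ is of order $\lambda^{-n+(1+\nu)/2}$. As $\lambda\to0$, the sum of the dimensions of the factors in (21) tends to $\min\{n,(2n-1-\nu)/(2\nu)\}$. If $\nu<(2n-1)/(2n+1)$, the set (21) is a nondegenerate cube in $V$ for small $\lambda$.

For a finite word $\pi$ of $\tau$-digits and an integer $b\ge0$, define a list $\mathcal L(\pi,b)$ of words as follows, where a dot appends a digit:

$$\mathcal L(\pi,0)=(\pi.T,\ \pi.0),$$

$$\mathcal L(\pi,b)=\big(\pi.T,\ \mathcal L(\pi.(T-1),b-1),\ \dots,\ \mathcal L(\pi.1,b-1),\ \pi.0\big).$$

If $\pi$ has length $i$, the list contains at least $(T-1)^l$ words of length $i+1+l$ for each $0\le l\le b$. Give a word of length $j$ the weight $\rho_j^{1/2}$. By the choice of $T$, the list has total weight at least $(b+1)\rho_{i+1}^{1/2}$.

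Let $\pi_i$ be the word $0\dots01$ of length $i$, and choose $b_i$ so that $\mathcal L(\pi_i,b_i)$ has total weight at least $1$. Concatenating these lists for $i=1,2,\dots$ gives words $\omega_0,\omega_1,\dots$ whose weights $a_k$ satisfy $\sum a_k=\infty$.

By the recursion, two consecutive words first differ at some position $i$ at which the earlier word has the larger digit, and both have length between $i$ and $i+2$. This also holds at the junction of two lists. By transitivity of this ordering, no listed word is a prefix of another. Hence the balls $2Q$ whose $\tau$-digits form a listed word are pairwise disjoint. Also $a_{k+1}\le Ca_k$.

For a small $\varepsilon\in(0,1/4)$, put

$$t_k=(-1)^k\varepsilon a_k,\qquad y_k=y(\mathbf w,\omega_k00\dots),\qquad v_k=y_k-y_{k+1}.$$

The sequence $(t_k,y_k)$ is bounded and has infinite length, and $v_k$ is independent of $\mathbf w$. Define $f=F+U+t^2/2$, where now

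$$U(t,y)=\sum_k\sum_Q\chi_Q(y)\big[\langle v_k,y-y_Q\rangle-t_{k+1}\,t\,\eta(t/a_k)\big]$$

and $Q$ ranges over the balls with $\tau$-digits $\omega_k$. Grouped by level, the terms satisfy (18).

For $c=c(\mathbf w)$ we have $\nabla f_c(t_k,y_k)=(t_k-t_{k+1},v_k)$, which is the first relation in (16). If $\omega_k$ and $\omega_{k+1}$ first differ at position $i$, then the squared step length and the values of $U+t^2/2$ at both ends of the step are $O(\rho_i)$. So (20) gives the second relation for large $K$, and $E_2$ contains the set (21).

It remains to check Assumption A. For each $y$ at most one summand of $U$ is present, and its second derivative in $t$ is $O(\varepsilon)$. Thus $\partial_t^2f\ge1/2$ for small $\varepsilon$. The part of $\partial_tU$ of level $j$ is $O(\rho_j^{1/2})$, and its gradient in $y$ is $O(\rho_j^{1/2}/d_j)$. By (19), with $(1+\nu)/2$ in place of $\nu$, the function $\partial_tf$ is Hölder in $y$ with exponent $(1+\nu)/2$. Changing first $y$ and then $t$, we obtain on bounded sets, for $\Delta=(\Delta t,\Delta y)$,

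$$\begin{aligned}f(x+\Delta)-f(x)-\langle\nabla f(x),\Delta\rangle&\ge\tfrac14|\Delta t|^2-C|\Delta t|\,\|\Delta y\|^{(1+\nu)/2}-C\|\Delta y\|^{1+\nu}\\&\ge\tfrac18|\Delta t|^2-C'\|\Delta y\|^{1+\nu}.\end{aligned}$$

This is (4).

**Completion of the proof.** In both constructions the block $F+U$ vanishes for $\|y\|\ge1$, and the runs stay in $\|y\|<1$. Adding $\chi(y)\langle b,x\rangle$ to a block, with $b\in V$, translates its set (21) of exceptional vectors by $b$. Translating a block in $y$ leaves that set unchanged.

Place countably many blocks at mutual distance at least $10$ in $y$ and add them, including the term $t^2/2$ once in case (b). A bounded set meets only finitely many blocks, so the regularity estimates and (4) persist.

Using blocks with $\lambda\to0$ gives the lower bounds on $\dim E_1$ and $\dim E_2$, and Proposition 1 gives equality. Below the stated thresholds, the set (21) has interior in $V$ for small $\lambda$, so countably many of its translates cover $V$. Using the corresponding blocks gives $E_1=V$ in (a) and $E_2=V$ in (b). Q.E.D.
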